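\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\gr}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Error Propagation\\ in Deep Conservative Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Conservative Policy Iteration (DCPI) combines mixtures of greedy policies with partial and approximate evaluation. Its analysis rests on one theorem, which gives pointwise relations for three quantities: a Bellman residual, a distance and a shift. The known proof treats them by three separate expansions. In this paper, we show that the bounds on the residual and on the distance come from a single inequality, applied to two policies, and that the rest follows from the fixed-point equation of a policy. The proof is self-contained, adds no assumption, and gives the exact slack in both bounds. We also correct a misprinted index in the statement, and deduce the announced convergence rate together with a supremum-norm bound in the presence of errors.
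\end{abstract}

\section{Introduction}

Approximate Dynamic Programming solves a Markov Decision Process (MDP) by alternating inexact evaluation and improvement steps, and a basic question is how the errors of these steps accumulate. For Modified Policy Iteration (MPI)~\citep{puterman1978}, which evaluates each policy with only $m$ Bellman updates, the reference answer is the analysis of Approximate MPI (AMPI) by \citet{scherrer2015}. It follows three coupled quantities from one iteration to the next.

Conservative Policy Iteration (CPI)~\citep{kakade2002} moves only part of the way towards the greedy policy. \citet{vieillard2020} combined this update with the partial evaluation of MPI to obtain DCPI, and their Theorem~1 extends the three relations of AMPI to the resulting scheme. They expand each quantity in turn, adding and subtracting suitable Bellman iterates. Here, we give a simpler proof. The idea is to measure the current estimate $v_k$ from the value $v_\pi$ of an \emph{arbitrary} policy $\pi$. The improvement step then gives one inequality, in which $\pi$ is free. Choosing the current policy bounds the residual, and choosing an optimal policy bounds the distance.

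We fix notations in Sec.~\ref{sec:background}, then state and prove the theorem in Sec.~\ref{sec:main}. We turn it into a bound on the loss in Sec.~\ref{sec:loss}, and compare with earlier arguments in Sec.~\ref{sec:related}.

\section{Background and notations}
\label{sec:background}

Consider an MDP with finite state and action spaces $\states$ and $\actions$, transition kernel $P$, reward $r$ and discount $\gamma\in(0,1)$.\footnote{The proof of Thm.~\ref{th:main} is unchanged for bounded measurable functions on a general state space, provided the greedy and optimal policies in its statement exist.} A stochastic policy $\pi$ induces a reward vector $r_\pi$, a stochastic matrix $P_\pi$ and a Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, whose fixed point is the value $v_\pi$. Inequalities between vectors are pointwise. We set $T_*v=\max_\pi T_\pi v$, and $\gr v$ is the set of greedy policies, those attaining this maximum. We fix an optimal policy $\pi_*$, of value $v_*$.

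We abbreviate
\[
  L_\pi=I-\gamma P_\pi .
\]
This matrix commutes with $P_\pi$, and its inverse is $\sum_{j\ge0}(\gamma P_\pi)^j$. For two functions $q$ and $f$ on $\states\times\actions$, the vector $\langle q,f\rangle$ has entries $\sum_a q(s,a)f(s,a)$.

\section{Propagating errors}
\label{sec:main}

We first recall the scheme and the quantities to be controlled, and then prove the theorem.

\subsection{The relaxed scheme}

Fix $m\ge1$, mixture rates $\alpha_k\in[0,1]$, and any initial pair $(\pi_0,v_0)$. The scheme analyzed by \citet{vieillard2020} is
\begin{equation}
\label{eq:scheme}
\begin{cases}
  \pi_{k+1}=(1-\alpha_{k+1})\pi_k+\alpha_{k+1}\pi'_{k+1}+\epsilon'_{k+1},
     \quad \pi'_{k+1}\in\gr v_k,\\
  v_{k+1}=T_{\pi_{k+1}}^m v_k+\epsilon_{k+1}.
\end{cases}
\end{equation}
The errors $\epsilon_k$ and $\epsilon'_k$ are arbitrary, as long as each $\pi_k$ is a policy. Let $q_k(s,a)=r(s,a)+\gamma\mathbb{E}_{s'|s,a}[v_k(s')]$, so that $T_\pi v_k=\langle q_k,\pi\rangle$ is linear in $\pi$. The policy error will appear through
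\[
  e_k=\langle q_k,\epsilon'_{k+1}\rangle .
\]
The \emph{Bellman residual}, the \emph{distance} and the \emph{shift} are
\[
  b_k=v_k-T_{\pi_{k+1}}v_k,\qquad
  d_k=v_*-T_{\pi_k}^m v_{k-1},\qquad
  s_k=T_{\pi_k}^m v_{k-1}-v_{\pi_k}.
\]
The last two add up to the \emph{loss} $l_k=v_*-v_{\pi_k}$. As $T_{\pi_k}^m v_{k-1}=v_k-\epsilon_k$, their definitions can also be written
\begin{equation}
\label{eq:defs}
  v_k-v_{\pi_k}=\epsilon_k+s_k,\qquad v_k-v_*=\epsilon_k-d_k .
\end{equation}

\subsection{Comparing with an arbitrary policy}

\begin{theorem}[\citealp{vieillard2020}]
\label{th:main}
For $k\ge1$, set
\[
  x_k=(I-\gamma P_{\pi_k})\epsilon_k-e_k,\qquad
  y_k=-\big((1-\alpha_{k+1})\gamma P_{\pi_k}+\alpha_{k+1}\gamma P_{\pi_*}\big)\epsilon_k-e_k .
\]
Then
\begin{align}
  b_k&\le(\gamma P_{\pi_k})^m b_{k-1}+x_k,\label{eq:b}\\
  d_{k+1}&\le\big((1-\alpha_{k+1})I+\alpha_{k+1}\gamma P_{\pi_*}\big)d_k+y_k
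     +\sum_{j=1}^{m-1}(\gamma P_{\pi_{k+1}})^j b_k
     +(1-\alpha_{k+1})(\gamma P_{\pi_k})^m b_{k-1},\label{eq:d}\\
  s_k&=(\gamma P_{\pi_k})^m(I-\gamma P_{\pi_k})^{-1}b_{k-1}.\label{eq:s}
\end{align}
\end{theorem}

\begin{proof}
\emph{Evaluation.} The affine map $T_\pi$ fixes $v_\pi$, so $T_\pi v-v_\pi=\gamma P_\pi(v-v_\pi)$ for all $v$. Hence
\begin{equation}
\label{eq:fixed}
  v-T_\pi v=L_\pi(v-v_\pi)
  \qquad\text{and}\qquad
  T_\pi^m v-v_\pi=(\gamma P_\pi)^m(v-v_\pi).
\end{equation}
For $v=v_{k-1}$ and $\pi=\pi_k$, the first identity gives $v_{k-1}-v_{\pi_k}=L_{\pi_k}^{-1}b_{k-1}$, and the second is then Eq.~\eqref{eq:s}. Subtracting these two formulas, taken at index $k+1$, gives
\begin{equation}
\label{eq:step}
  d_{k+1}-d_k+\epsilon_k
  =v_k-T_{\pi_{k+1}}^m v_k
  =\big(I-(\gamma P_{\pi_{k+1}})^m\big)L_{\pi_{k+1}}^{-1}b_k
  =b_k+\sum_{j=1}^{m-1}(\gamma P_{\pi_{k+1}})^j b_k .
\end{equation}

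\emph{Improvement.} Write $\alpha=\alpha_{k+1}$ and let $\pi$ be any policy. Apply $\langle q_k,\cdot\rangle$ to the policy update, then use $T_*v_k\ge T_\pi v_k$ and Eq.~\eqref{eq:fixed}:
\begin{equation}
\label{eq:key}
\begin{split}
  b_k&=(1-\alpha)(v_k-T_{\pi_k}v_k)+\alpha(v_k-T_*v_k)-e_k\\
     &\le(1-\alpha)L_{\pi_k}(v_k-v_{\pi_k})+\alpha L_\pi(v_k-v_\pi)-e_k .
\end{split}
\end{equation}
By Eq.~\eqref{eq:defs}, this reads
\begin{align*}
  b_k&\le L_{\pi_k}s_k+x_k &&\text{for }\pi=\pi_k,\\
  b_k&\le(1-\alpha)L_{\pi_k}s_k-\alpha L_{\pi_*}d_k+\epsilon_k+y_k &&\text{for }\pi=\pi_* ,
\end{align*}
where $L_{\pi_k}s_k=(\gamma P_{\pi_k})^m b_{k-1}$ by Eq.~\eqref{eq:s}. The first line is Eq.~\eqref{eq:b}. The second, substituted for the isolated term $b_k$ at the end of Eq.~\eqref{eq:step}, is Eq.~\eqref{eq:d}, because $I-\alpha L_{\pi_*}=(1-\alpha)I+\alpha\gamma P_{\pi_*}$.
\end{proof}

\paragraph{What is lost}
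Eq.~\eqref{eq:key} is the only inequality in the proof, and it discards $\alpha(T_*v_k-T_\pi v_k)$. The slack is thus exactly $\alpha_{k+1}(T_*v_k-T_{\pi_k}v_k)$ in Eq.~\eqref{eq:b}, and $\alpha_{k+1}(T_*v_k-T_{\pi_*}v_k)$ in Eq.~\eqref{eq:d}. The optimality of $\pi_*$ was never used, so any reference policy can take its place. The proof also covers $m=\infty$, with $T_\pi^\infty v=v_\pi$ and $(\gamma P_\pi)^\infty=0$.

\paragraph{About the index}
The original statement defines $y_k$ with $\alpha_k$, where we write $\alpha_{k+1}$. This is a misprint: the original derivation also produces $\alpha_{k+1}$, and with $\alpha_k$, Eq.~\eqref{eq:d} fails on a two-state MDP (Appx.~\ref{app:index}). The two versions agree for a constant rate, and the statement is otherwise unchanged.

\section{Bounding the loss}
\label{sec:loss}

\citet{vieillard2020} read a convergence rate off the leading term of Eq.~\eqref{eq:d}, and conjecture that a bound similar to that of AMPI holds with errors. In supremum norm, both follow from one scalar recursion, derived in Appx.~\ref{app:loss}. This section plays no role in the proof of Thm.~\ref{th:main}.

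\begin{corollary}
\label{cor:loss}
Let $\eta_k=1-\alpha_k(1-\gamma)$ and $C=\|d_1\|_\infty+\frac{\gamma^m}{1-\gamma}\|b_0\|_\infty$. For $k\ge1$, with empty products equal to~$1$,
\[
  \|l_k\|_\infty\le C\prod_{i=2}^k\eta_i
  +\sum_{i=1}^{k-1}\Big(\prod_{j=i+2}^k\eta_j\Big)
   \frac{2\gamma\|\epsilon_i\|_\infty+\|e_i\|_\infty}{1-\gamma}.
\]
\end{corollary}

\paragraph{Without errors}
Only the first term remains. Since $\eta_1\ge\gamma$ and $\eta_i\le\exp(-(1-\gamma)\alpha_i)$, we get the announced rate from any initialization,
\[
  \|v_*-v_{\pi_k}\|_\infty\le\frac{C}{\gamma}\prod_{i=1}^k\eta_i
  \le\frac{C}{\gamma}\exp\Big(-(1-\gamma)\sum_{i=1}^k\alpha_i\Big).
\]

\paragraph{With errors}
For a constant rate $\alpha>0$, summing the geometric series gives
\[
  \limsup_{k\to\infty}\|v_*-v_{\pi_k}\|_\infty
  \le\frac{2\gamma\sup_i\|\epsilon_i\|_\infty+\sup_i\|e_i\|_\infty}{\alpha(1-\gamma)^2}.
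\]
This is the asymptotic bound of AMPI divided by $\alpha$, with $e_i$ in the role of the greedy-step error. We do not treat the weighted-norm form of the conjecture.

\section{Related work and discussion}
\label{sec:related}

The statement of Thm.~\ref{th:main} is due to \citet{vieillard2020}, and theirs is the only earlier proof we know of. The residual, distance and shift come from \citet[Lemma~2]{scherrer2015}, who follow \citet{thiery2010}. The same three quantities have been used for non-stationary MPI, with one lemma for each~\citep{lesner2013}, and for regularized MPI~\citep{geist2019}.

The original proof is elementary too, and the gain is in the number of separate arguments. That proof gets the shift from an infinite telescoping sum of Bellman iterates. It gets the residual from a second decomposition, in which it expands the mixture and uses greediness. For the distance, it establishes two auxiliary identities, expands the mixture again, decomposes each of its two components, and uses greediness again. Above, the mixture and greediness each enter once, in Eq.~\eqref{eq:key}. The term $(\gamma P_{\pi_k})^m b_{k-1}$, which was computed twice, needs no computation, as it is $L_{\pi_k}s_k$. Above all, the distance needs no estimate of its own: by Eq.~\eqref{eq:step}, Eq.~\eqref{eq:d} is just another upper bound on $b_k$.

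The tools we use are classical. The first identity of Eq.~\eqref{eq:fixed} is the vector form of the performance difference lemma~\citep{kakade2002}, for an arbitrary function $v$; see for example \citet[Lemma~2.1]{liu2025}. \citet{munos2007} combines it with greediness to bound the loss of a single greedy policy, and \citet{xie2020} do so against an arbitrary competing policy. Writing an MPI step as a truncated geometric series applied to the residual, as in Eq.~\eqref{eq:step}, goes back to \citet{puterman1978}; see also \citet[Sec.~6.5]{puterman1994}. Our contribution is the observation that, with these tools, both inequalities of the theorem are instances of Eq.~\eqref{eq:key}.

Regarding Cor.~\ref{cor:loss}, mixture updates with exact evaluation were analyzed by \citet{scherrer2014}, and the rate $1-\alpha(1-\gamma)$ appears in that setting in \citet{bhandari2021}. Our scalar recursion corrects the distance by the largest residual divided by $1-\gamma$. This is a standard device for partial evaluation~\citep[Sec.~2.5]{bertsekas2018}, also used by \citet{liu2025} for mirror descent.

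\section{Conclusion}

We proved the error-propagation theorem of DCPI from the fixed-point equation of a policy and one comparison inequality. The argument explains why the bounds on the residual and on the distance share their terms, and shows exactly what each of them gives away. The convergence rate and a supremum-norm error bound follow from the theorem. The exact slack may be a useful starting point for studying adaptive mixture rates, as those of DCPI are built from estimates of $T_*v_k-T_{\pi_k}v_k$.

\appendix

\section{Proof of the loss bound}
\label{app:loss}

\begin{proof}[Proof of Cor.~\ref{cor:loss}]
Let $B_k$ and $D_k$ be the largest entries of $b_k$ and $d_k$, which may be negative, and set
\[
  \Phi_k=D_k+\frac{\gamma^m}{1-\gamma}B_{k-1}.
\]
If a nonnegative matrix $M$ has all its row sums equal to $c$, then $\max(Mf)\le c\max f$ for every vector $f$. So Eq.~\eqref{eq:s} gives $0\le l_k=d_k+s_k\le\Phi_k$. In the same way, Eq.~\eqref{eq:d} and then Eq.~\eqref{eq:b} give
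\begin{align*}
  \Phi_{k+1}
  &\le\eta_{k+1}D_k+(1-\alpha_{k+1})\gamma^m B_{k-1}
      +\frac{\gamma}{1-\gamma}B_k+\|y_k\|_\infty\\
  &\le\eta_{k+1}\Phi_k+\frac{\gamma}{1-\gamma}\|x_k\|_\infty+\|y_k\|_\infty .
\end{align*}
The first line uses $\sum_{j=1}^{m-1}\gamma^j+\frac{\gamma^m}{1-\gamma}=\frac{\gamma}{1-\gamma}$, and the second uses $1-\alpha_{k+1}+\frac{\gamma}{1-\gamma}=\frac{\eta_{k+1}}{1-\gamma}$. As $\|x_k\|_\infty\le(1+\gamma)\|\epsilon_k\|_\infty+\|e_k\|_\infty$ and $\|y_k\|_\infty\le\gamma\|\epsilon_k\|_\infty+\|e_k\|_\infty$, we obtain
\[
  \Phi_{k+1}\le\eta_{k+1}\Phi_k+\frac{2\gamma\|\epsilon_k\|_\infty+\|e_k\|_\infty}{1-\gamma}.
\]
The result follows by induction from $\Phi_1\le C$.
\end{proof}

\section{A counterexample to the printed index}
\label{app:index}

Let $\states=\actions=\{0,1\}$, where action $a$ pays $a$ and leads to state $a$. Take $\gamma=\frac12$ and $m=1$. The optimal policy always plays $1$, and $v_*=(2,2)$. Start from $v_0=0$ and from the policy $\pi_0$ that always plays $0$. Choose $\alpha_1=\frac12$, $\alpha_2=1$ and $\epsilon_1=(1,0)$, all other errors being zero.

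Then $\pi_1$ is uniform and $T_{\pi_1}v_0=(\frac12,\frac12)$, so $d_1=(\frac32,\frac32)$ and $v_1=(\frac32,\frac12)$. In both states, $q_1(s,0)=\frac34$ and $q_1(s,1)=\frac54$, so $\pi_2=\pi_*$ and $d_2=(\frac34,\frac34)$. For $k=1$, Eq.~\eqref{eq:d} thus reads $\frac34\le\frac34+y_1(s)$.

Here $P_{\pi_1}\epsilon_1=(\frac12,\frac12)$ and $P_{\pi_*}\epsilon_1=0$. Defining $y_1$ with $\alpha_1$ gives $y_1(s)=-\frac18$, and the inequality is false. Defining it with $\alpha_2$, as in Thm.~\ref{th:main}, gives $y_1=0$ and equality.

\end{document}
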